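# LEARNING FROM FINITELY ADDITIVE DRAWS: A TRICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take iid draws, in the sequential sense of Dubins and Savage, from an unknown finitely additive probability $\mu$ on the subsets of $X$. The probabilities of the events in a class $\mathcal C$ can be estimated consistently in the supremum norm, whatever $\mu$ is, if and only if the Stone space of the field generated by $\mathcal C$ is a scattered Eberlein compact. Classes of finite Vapnik-Červonenkis dimension $d$ are of three kinds. For the first, empirical frequencies have risk $O(\sqrt{d/n})$. For the second, this rate is attainable, but every estimator that ignores the order of the draws has worst-case risk at least $\frac12$. For the third, which includes the intervals of $[0,1]$, every estimator has worst-case risk at least $\frac12$. The deficiency of $\mu$ can be estimated uniformly at rate $n^{-1/2}$ if $\#X<\aleph_\omega$, and cannot be estimated uniformly if $\#X\ge\beth_\omega$.

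> "I see nobody on the road," said Alice.
>
> "I only wish *I* had such eyes," the King remarked in a fretful tone. "To be able to see Nobody! And at that distance, too!" (Lewis Carroll, *Through the Looking Glass*)

*Key words and phrases.* Finite additivity, Vapnik-Červonenkis classes, deficiency, Eberlein compacta.

## 1. Introduction

Stinchcombe [18] argues that the values of a purely finitely additive probability $\mu$ on a Vapnik-Červonenkis (VC) class leave $\mu$ badly undetermined. His explanation is that the mass of $\mu$ sits on ideal points outside the sample space, which no draw displays.

That argument grants the learner the values of $\mu$ on the class. This paper asks whether the learner can get them. When the draws come from $\mu$ itself, which classes of events can be learned, by any method? And can one learn how much of the mass is missing from the sample space?

Theorems 1 and 2 answer the first question for every class on every set. Theorem 3 answers the second outside an interval of cardinalities that is empty under the generalized continuum hypothesis. The missing mass often can be seen, through the order in which the draws arrive.

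**1.1. Finitely Additive Draws.** Let $X$ be an infinite set and $\Delta^{fa}$ the set of finitely additive probabilities on all of its subsets. The **deficiency** of $\mu$ is
$$\delta(\mu)=\sup\{\lim\nolimits_j\mu(E_j):E_j\downarrow\varnothing\},$$
and $\mu$ is **purely finitely additive** if $\delta(\mu)=1$. A **point mass** is a $\{0,1\}$-valued probability.

As in Dubins and Savage [10], draws are made one after another. For bounded $g:X^n\to\mathbb R$,
$$\int g\,d(\mu_1\otimes\cdots\otimes\mu_n):=\int\cdots\int g(x_1,\dots,x_n)\,\mu_n(dx_n)\cdots\mu_1(dx_1). \tag{1}$$
The law of $n$ iid draws is $\mu^n=\mu\otimes\cdots\otimes\mu$. For discrete $\mu$ this is the usual product. In general the integrals do not commute.

For a non-empty class $\mathcal C$ of subsets of $X$, let $\|\cdot\|_{\mathcal C}$ be the supremum norm over $\mathcal C$, and let $\mathcal F^\circ(\mathcal C)$ be the field that $\mathcal C$ generates. An **estimator** is a sequence $T$ of maps $T_n:X^n\to[0,1]^{\mathcal C}$, and its **risk** is
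$$R_n(T,\mu)=\int\|T_n(x)-\mu\|_{\mathcal C}\,\mu^n(dx).$$
It is **symmetric** if each $T_n$ is invariant under permutations of the draws. An example is the empirical frequency $P_x(C)=\frac1n\sum_i1_C(x_i)$. Always guessing $\frac12$ has risk at most $\frac12$, so a worst-case risk of $\frac12$ is no better than ignoring the data.

The class is **learnable** if some estimator has $R_n(T,\mu)\to0$ for every $\mu\in\Delta^{fa}$. It is **uniformly learnable** if the convergence can be made uniform in $\mu$.

**1.2. Thin Families and Ladders.** Two notions govern the answer.

A family of sets is **thin** if no infinite subfamily has the finite intersection property. A field is **thinly generated** if it is generated by a thin family. The Stone spaces of such fields are the strong Eberlein compacta [16], which by Alster's theorem [2] are exactly the scattered Eberlein compacta.

An **infinite ladder** in $\mathcal C$ consists of points $a_1,a_2,\dots$ and sets $C_1,C_2,\dots\in\mathcal C$ such that either $a_i\in C_j\Leftrightarrow i\le j$ for all $i,j$, or $a_i\in C_j\Leftrightarrow i>j$ for all $i,j$.

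**1.3. What Can Be Learned.** The first result makes no assumption about VC dimension.

**Theorem 1.** *For any non-empty class $\mathcal C$, the following are equivalent:*

(i) *$\mathcal C$ is learnable;*

(ii) *$\mathcal F^\circ(\mathcal C)$ is learnable;*

(iii) *$\mathcal F^\circ(\mathcal C)$ is thinly generated.*

*If they fail, then for every estimator $T$ there is a purely finitely additive point mass $\rho$, carried by a countable set, with $R_n(T,\rho)\ge\frac12$ for all $n$.*

Call a point mass on the field $\mathcal F^\circ(\mathcal C)$ a **type**.

**Corollary 1.1.** *If $X$ or $\mathcal C$ is countable, then $\mathcal C$ is learnable if and only if it has countably many types.*

**Corollary 1.2.** *Let $\mathcal C$ be learnable, and let $P$ be a non-atomic, countably additive probability on a $\sigma$-field containing $\mathcal C$. Then some countably additive $P'\ne P$ agrees with $P$ on $\mathcal F^\circ(\mathcal C)$.*

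**Theorem 2.** *There is a universal constant $c$ such that every non-empty class $\mathcal C$ of VC dimension at most $d$, $1\le d<\infty$, falls under exactly one of the following cases.*

(I) *$\mathcal C$ has no infinite ladder. Then $\mathcal F^\circ(\mathcal C)$ is thinly generated, and empirical frequencies have risk at most $c\sqrt{d/n}$ for all $\mu$ and $n$.*

(II) *$\mathcal C$ has an infinite ladder and $\mathcal F^\circ(\mathcal C)$ is thinly generated. Then some estimator has risk at most $c\sqrt{d/n}$ for all $\mu$ and $n$, but every symmetric estimator has $\sup_\mu R_n(T,\mu)\ge\frac12$ for all $n$.*

(III) *$\mathcal F^\circ(\mathcal C)$ is not thinly generated. Then every estimator has $\sup_\mu R_n(T,\mu)\ge\frac12$ for all $n$.*

By Assouad's lemma [9, Ch. 15], the minimax total variation risk for distributions on $d\ge2$ points is at least a constant times $\min\{1,\sqrt{d/n}\}$. Applying this to shattered sets gives the following.

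**Corollary 2.1.** *A class $\mathcal C$ is uniformly learnable if and only if it is a VC class and $\mathcal F^\circ(\mathcal C)$ is thinly generated. If such a class has VC dimension $d\ge2$, its minimax risk is of order $\min\{1,\sqrt{d/n}\}$.*

The last result concerns the deficiency. Here $\beth_0=\aleph_0$, $\beth_{k+1}=2^{\beth_k}$, and $\beth_\omega=\sup_k\beth_k$.

**Theorem 3.** *If $\#X\le\aleph_k$ with $k$ finite, there are maps $\widehat\delta_n:X^n\to[0,1]$ such that, for all $\mu\in\Delta^{fa}$,*
$$\int|\widehat\delta_n-\delta(\mu)|\,d\mu^n\le\frac1{2\sqrt n}+\frac{(k+1)(1+\log n)}n. \tag{2}$$
*If $\#X\ge\beth_\omega$, then for every $n$ and every $\widehat\delta_n$, the supremum over $\mu$ of the left side is at least $\frac12$.*

Under the generalized continuum hypothesis, the deficiency is therefore uniformly learnable exactly when $\#X<\aleph_\omega$. Without that hypothesis, the range $\aleph_\omega\le\#X<\beth_\omega$ is not settled here.

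The closest earlier work concerns empirical frequencies. Chen [8] and Berti and Rigo [7] study finitely additive uniform limit theorems, and Al-Najjar [1] uses VC classes in a finitely additive model of decision making. Hrushovski, Pillay, and Simon [13, Theorem 3.2] characterize the measures for which frequencies converge uniformly, in theories all of whose definable families are VC classes. The risk bound in (I) is a quantitative, single-class relative of their theorem. Holzman, Moran, and Shlimovich [12] give a countably additive setting in which frequencies fail and a two-stage estimator succeeds. Relative to the finitely additive work, the results here

(a) allow arbitrary estimators;

(b) give a necessary and sufficient condition for every class on every set;

(c) show that finite additivity either destroys the uniform learnability of a VC class or leaves the order of its minimax risk bound unchanged; and

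(d) identify the classes for which uniform learning requires the order of the draws.

The proofs are in §4. They do not use the main theorem of [18].

## 2. Examples

**2.1. Trichotomy Examples.** The running examples of [18] realize all three cases.

**Example 2.A.** The subsets of $\mathbb N$ with at most $r$ elements contain no infinite ladder. This is case (I).

**Example 2.B.** The sets $\{1,\dots,j\}\subset\mathbb N$ form an infinite ladder. They have one type for each integer and one more at infinity, so this is case (II). If $\mu$ is purely finitely additive, every sample has $\|P_x-\mu\|_{\mathcal C}=1$. Nevertheless, the distribution function of an arbitrary $\mu$ can be estimated at rate $n^{-1/2}$.

**Example 2.C.** The Glivenko-Cantelli class $\{[0,r]:r\in[0,1]\}$ is in case (III). For each irrational $r\in(0,1)$, take a point mass $\rho_r$ on the rationals that gives probability one to every neighborhood of $r$. These point masses are at mutual distance one on the class, and together they produce only countably many samples. So any given estimator comes within distance less than $\frac12$ of only countably many of them.

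**Example 2.D.** On $\mathbb Z^2$, axis-parallel rectangles and discs are both in case (II). Both classes have infinite ladders, and both generate the field of finite and cofinite sets. Half-planes are in case (III), because the sequences $(j,\lfloor sj\rfloor)$ accumulate at different types for different real slopes $s$.

**Example 2.E.** A scattered Stone space is not enough. Let $X=\omega_1$ and $\mathcal C=\{[0,\alpha]:\alpha<\omega_1\}$, so that the types form the scattered space $[0,\omega_1]$. Say that a sample guesses a type if the estimate is at distance less than $\frac12$ from it. For any estimator there is a countable limit ordinal $\lambda$ such that every countable ordinal guessed by a sample below $\lambda$ is itself below $\lambda$. A point mass converging to $\lambda$ from below is then never guessed.

**2.2. A Deficiency Example.**

**Example 2.F.** On $\mathbb N$, the estimator in Theorem 3 is the fraction of draws that exceed all earlier draws. Every draw from the purely finitely additive part of $\mu$ sets such a record. The countably additive part contributes, in expectation, at most $1+\log n$ records. Thus the deficiency is the limiting frequency of records.

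## 3. Discussion

Al-Najjar [1] attributes learnability to metric structure, and Stinchcombe [18] attributes it to countable additivity. Theorem 1 describes what remains when neither is assumed. The answer cannot be expressed by a dimension that depends only on finite configurations of points and sets. The half-lines of $\mathbb N$ and of $\mathbb Q$ contain the same finite configurations, and only the former are learnable.

Corollary 1.2 adds to the costs of finite additivity listed in [18]. A statistician who wants consistency against all finitely additive probabilities must use a class too coarse to identify any non-atomic, countably additive probability, even among the countably additive ones.

Theorems 1 and 2 also apply to probabilities given on a smaller $\sigma$-field containing $\mathcal C$ and the singletons. The upper bounds hold for every extension to all subsets, although no measurability is claimed for the estimators. The lower bounds use only probabilities carried by countable sets, and these have unique extensions.

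The positive results use the sequential product (1). The negative part of Theorem 1 holds for any joint law with marginals $\rho$, since the estimator errs on every sample from the countable set carrying $\rho$.

## 4. Proofs

The argument has five parts.

- 4.1 Restate thin generation in terms of types.
- 4.2 Build a thin generating family from a successful estimator.
- 4.3 Build an estimator from a thin generating family.
- 4.4 Treat frequencies and symmetric estimators.
- 4.5 Estimate the deficiency.

Two classical facts are needed for Theorem 2.

**(A)** There is a universal $c_0$ with the following property [9, Chs. 3–4]. If $\mathcal D$ has VC dimension at most $d\ge1$, then for any points $z_1,\dots,z_n$ and independent fair signs $\epsilon_i$,
$$\mathbb E\sup_{D\in\mathcal D}\Big|\frac1n\sum_i\epsilon_i1_D(z_i)\Big|\le c_0\sqrt{d/n}.$$
Consequently, for $n$ iid draws from a discrete distribution, the expected supremum error of the frequencies on $\mathcal D$ is at most $2c_0\sqrt{d/n}$.

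**(B)** Let $f:Y\times Z\to\mathbb R$ be bounded. Suppose that $\lim_i\lim_jf(y_i,z_j)=\lim_j\lim_if(y_i,z_j)$ for all sequences for which both iterated limits exist. Then the two iterated integrals of $f$ agree, for any finitely additive probabilities on the subsets of $Y$ and $Z$ (Grothendieck [11], Sinclair [17]).

**4.1. The Space of Types.** Write $\mathcal F=\mathcal F^\circ(\mathcal C)$ and let $K$ be the set of types. It is a compact Hausdorff space whose clopen sets are $[F]=\{p:p(F)=1\}$, $F\in\mathcal F$. Each $x\in X$ has a type $t(x)$, given by $t(x)(F)=1_F(x)$, and $t(X)$ is dense. Distinct types satisfy $\|p-q\|_{\mathcal C}=1$. By compactness, $\mathcal G\subset\mathcal F$ is thin if and only if each type lies in only finitely many $[G]$, $G\in\mathcal G$.

The space $K$ is scattered if each non-empty subset has an isolated point. In that case each $p$ has an ordinal Cantor-Bendixson rank $\operatorname{rk}p$. We then fix a clopen $B_p\ni p$ all of whose other points have smaller rank. Distinct $p,q$ are separated by $B_p$ or by $B_q$.

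Call an indexed family $(V_p)$ **point-finite** if each $q\in K$ belongs to $V_p$ for only finitely many $p$.

**Lemma 4.1.** *$\mathcal F$ is thinly generated if and only if $K$ is scattered and there is a point-finite family of clopen sets $V_p\ni p$, $p\in K$.*

*Proof.* Let $\mathcal G$ be thin and generate $\mathcal F$. The finite set $s(p)=\{G\in\mathcal G:p(G)=1\}$ determines $p$. The clopen sets $V_p=\{q:s(q)\supset s(p)\}$ are point-finite because $s(q)$ has finitely many subsets. Every non-empty $Z\subset K$ contains a $p$ with $s(p)$ maximal, since the union of a strictly increasing sequence of such sets would have the finite intersection property. Then $V_p\cap Z=\{p\}$, so $K$ is scattered.

Conversely, the sets $V_p\cap B_p$ are point-finite and separate the points of $K$. By compactness they generate the field of clopen sets. The corresponding members of $\mathcal F$ form a thin generating family. $\square$

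**4.2. From Estimators to Thin Families.** Fix an estimator $T$. For $a\in X^n$, at most one type $p$ has $\|T_n(a)-p\|_{\mathcal C}<\frac12$. If there is one, say that $a$ **guesses** $p$. For $A\subset X$, let $H(A)$ consist of $t(A)$ and all types guessed by finite tuples from $A$. The operation $H$ is monotone, commutes with directed unions, and takes countable sets to countable sets.

Suppose that $A$ is countable and $p\in\overline{t(A)}\setminus H(A)$. The sets $A\cap F$ with $p(F)=1$ have the finite intersection property, so some point mass $\rho$ carried by $A$ restricts to $p$. As $p\notin t(A)$, $\rho$ vanishes on singletons, and hence is purely finitely additive. No tuple from $A$ guesses $p$, so $R_n(T,\rho)\ge\frac12$ for every $n$.

The next lemma therefore proves both (i)$\Rightarrow$(iii) and the last assertion of Theorem 1. Its use of chains of retractions follows a method of Amir and Lindenstrauss [3]. Closely related topological results are due to Alster [2] and Bandlow [4].

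**Lemma 4.2.** *If*
$$\overline{t(A)}\subset H(A) \tag{3}$$
*for every countable $A\subset X$, then $\mathcal F$ is thinly generated.*

*Proof. Step 1: (3) holds for every $A\subset X$.* Let $p\in\overline{t(A)}$. For each $q\ne p$, choose a clopen $N_q$ containing $p$ but not $q$. Every finite intersection of these sets meets $t(A)$. Closing off in countably many steps gives a non-empty countable $A'\subset A$ such that $t(A')$ meets every finite intersection of the sets $N_q$, $q\in H(A')\setminus\{p\}$. By compactness, some $r\in\overline{t(A')}\subset H(A')$ lies in all of these $N_q$. Since $q\notin N_q$, we must have $r=p$. Thus $p\in H(A)$.

*Step 2: $K$ is scattered.* Otherwise there are non-empty clopen sets $W_\sigma$, indexed by finite binary strings, with $W_{\sigma0}$ and $W_{\sigma1}$ disjoint subsets of $W_\sigma$. Choose a countable $A$ such that $t(A)$ meets each of them. Then $\overline{t(A)}$ meets the intersection along every infinite branch, so it is uncountable. This contradicts (3).

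*Step 3: retractions.* For each non-empty clopen $B$, fix $x_B\in X$ with $t(x_B)\in B$. Let $\mathcal B_A$ be the field of subsets of $K$ generated by $\{B_p:p\in H(A)\}$. It separates the points of $H(A)$.

Call $A$ **full** if $x_B\in A$ for every non-empty $B\in\mathcal B_A$. The set $X$ is full, and so are intersections and directed unions of full sets. Every $A$ lies in a least full set, which has cardinality at most $\#A+\aleph_0$.

Let $A$ be full and $q\in K$. Each member of $\mathcal B_A$ containing $q$ meets $t(A)$. By compactness, some point $r_A(q)\in\overline{t(A)}\subset H(A)$ satisfies
$$q\in B\iff r_A(q)\in B\qquad\text{for all }B\in\mathcal B_A. \tag{4}$$
It is the only point of $H(A)$ with this property. In particular, $r_A(q)=q$ for $q\in H(A)$, so $H(A)=\overline{t(A)}$ is compact.

Now let $A\subset A'$ be full, and put $p=r_A(q)$. Two applications of (4) give first $q\in B_p$ and then $r_{A'}(q)\in B_p$. Hence
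$$r_{A'}(q)=r_A(q)\quad\text{or}\quad\operatorname{rk}r_{A'}(q)<\operatorname{rk}r_A(q). \tag{5}$$

*Step 4: for every full $A$ there is a point-finite family $(V_p)_{p\in H(A)}$ with $p\in V_p\in\mathcal B_A$.* We use induction on $\#A$.

If $A$ is countable, list $H(A)$ without repetition as $p_1,p_2,\dots$. Choose $V_{p_j}\in\mathcal B_A$ containing $p_j$ and no earlier point. If $r_A(q)=p_i$, then (4) shows that $q\notin V_{p_j}$ for all $j>i$.

If $\#A=\kappa$ is uncountable, enumerate $A$ in order type $\kappa$. For $\alpha<\kappa$, let $A_\alpha$ be the least full set containing the first $\alpha$ points. These sets have cardinality less than $\kappa$, increase to $A$, and are continuous at limit ordinals. Let $(V^\alpha_p)$ be the family given by the induction hypothesis for $A_\alpha$.

For $p\in H(A_0)$, put $V_p=V_p^0$. Every other $p\in H(A)$ lies in $H(A_{\alpha+1})\setminus H(A_\alpha)$ for a unique $\alpha$. The set $H(A_\alpha)$ is compact, and $\mathcal B_{A_{\alpha+1}}$ separates $p$ from each of its points. So we can choose $V_p\in\mathcal B_{A_{\alpha+1}}$ with
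$$p\in V_p\subset V_p^{\alpha+1}\setminus H(A_\alpha).$$

Fix $q\in K$. If $q$ lies in such a $V_p$, then so does $r_{A_{\alpha+1}}(q)$, which therefore differs from $r_{A_\alpha}(q)$. By (5), the ordinals $\operatorname{rk}r_{A_\alpha}(q)$ are non-increasing in $\alpha$ and drop strictly at each such step. Hence there are only finitely many such $\alpha$. For each of them, point-finiteness of $(V_p^{\alpha+1})$ leaves finitely many $p$. The same holds for $p\in H(A_0)$. This completes the induction.

Taking $A=X$ gives $H(A)=K$, and Lemma 4.1 applies. $\square$

**4.3. From Thin Families to Estimators.** We first show that each draw has a hidden type, and that these types form an ordinary iid sample.

**Lemma 4.3.** *If $K$ is scattered, every $\mu\in\Delta^{fa}$ is a countable mixture $\sum_pw_p\mu_p$, where $w$ is a discrete probability on $K$ and each $\mu_p\in\Delta^{fa}$ restricts to $p$ on $\mathcal F$.*

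*Proof.* Let $\widehat X$ be the compact space of point masses on all subsets of $X$, and put $\widehat E=\{\rho:\rho(E)=1\}$. Let $\widehat\mu$ be the Radon probability with $\widehat\mu(\widehat E)=\mu(E)$ [20]. Restriction to $\mathcal F$ is a continuous map $\pi:\widehat X\to K$, so the image $w$ of $\widehat\mu$ is Radon. It is discrete, because the support of a non-zero diffuse part would have no isolated point. For $w_p>0$, set $\mu_p(E)=\widehat\mu(\widehat E\cap\pi^{-1}(p))/w_p$. $\square$

The product (1) is multilinear and continuous in total variation, so
$$\mu^n=\sum_{p_1,\dots,p_n}w_{p_1}\cdots w_{p_n}\;\mu_{p_1}\otimes\cdots\otimes\mu_{p_n}. \tag{6}$$

The hidden type $p_i$ need not equal $t(x_i)$. The estimator below uses half of the sample to list finitely many possibilities for the hidden types. It uses the other half to choose among them by Yatracos' minimum distance rule [19].

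**Lemma 4.4.** *Let $\mathcal F$ be thinly generated and $\varnothing\ne\mathcal D\subset\mathcal F$. There is an estimator for $\mathcal D$ such that, for all $\mu$, all $n\ge2$, and $m=\lfloor n/2\rfloor$,*
$$R_n(T,\mu)\le5e_m,\qquad e_m:=\mathbb E\Big\|\frac1m\sum_{i=1}^mp_i-\mu\Big\|_{\mathcal D},$$
*where the $p_i$ are iid with the law $w$ of Lemma 4.3.*

*Proof.* Take $(V_p)$ from Lemma 4.1, and write the first $2m$ draws as $(x,y)\in X^m\times X^m$. The set
$$L(x)=\Big\{\frac1m\sum_{i=1}^mq_i:\ t(x_i)\in V_{q_i}\text{ for each }i\Big\}$$
is finite and non-empty. For each pair $\nu,\nu'\in L(x)$, choose $D\in\mathcal D$ maximizing $|\nu(D)-\nu'(D)|$. A maximizer exists because the values are multiples of $1/m$. Let $\mathcal D(x)$ be the finite class of chosen sets. Define $T_n$ to be a member $\nu$ of $L(x)$ minimizing $\|\nu-P_y\|_{\mathcal D(x)}$.

Fix $p_1,\dots,p_{2m}$ of positive weight, and put
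$$\nu_1=\frac1m\sum_{i\le m}p_i,\qquad\nu_2=\frac1m\sum_{i>m}p_i.$$
Under $\mu_{p_1}\otimes\cdots\otimes\mu_{p_{2m}}$, two events have probability one.

First, $t(x_i)\in V_{p_i}$ for all $i\le m$, so $\nu_1\in L(x)$.

Second, $1_D(y_i)=p_{m+i}(D)$ for all $i\le m$ and $D\in\mathcal D(x)$. Indeed, for fixed $x$ this is a finite set of conditions, each of probability one, and in (1) the integrals over $y$ are the inner ones. Thus $P_y=\nu_2$ on $\mathcal D(x)$.

On these two events,
$$\|T_n-\nu_1\|_{\mathcal D}=\|T_n-\nu_1\|_{\mathcal D(x)}\le2\|\nu_1-P_y\|_{\mathcal D(x)}\le2\|\nu_1-\nu_2\|_{\mathcal D}.$$
Therefore $\|T_n-\mu\|_{\mathcal D}\le3\|\nu_1-\mu\|_{\mathcal D}+2\|\nu_2-\mu\|_{\mathcal D}$. Averaging by (6) proves the lemma. $\square$

*Proof of Theorem 1.* Assume (iii) and take $\mathcal D=\mathcal F$. Since $\mu(F)=w([F])$, we have $e_m\le\sum_p\mathbb E|\widehat w_p-w_p|$, where $\widehat w_p$ is the frequency of $p$ among $p_1,\dots,p_m$. Each term tends to zero and is at most $2w_p$, so $e_m\to0$. This proves (ii). Clearly (ii) implies (i), and §4.2 proves the rest. $\square$

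*Proof of Corollary 1.1.* A thin subfamily of $\mathcal F$ is countable if $\mathcal C$ is countable. It is also countable if $X$ is, since each point lies in finitely many of its members. If it generates $\mathcal F$, the injection $p\mapsto s(p)$ shows that $K$ is countable.

Conversely, a countable compact Hausdorff space is scattered. Enumerate its points, and give each a clopen neighborhood omitting the earlier ones. Then apply Lemma 4.1. $\square$

*Proof of Corollary 1.2.* Extend $P$ to some $\mu\in\Delta^{fa}$ and apply Lemma 4.3. On the given $\sigma$-field, each $\mu_p$ is at most $P/w_p$, so it is countably additive and non-atomic. Fix one $p$ and a measurable $E$ with $\mu_p(E)=\frac12$. The conditional probability $\mu_p(\cdot\mid E)$ still restricts to $p$. Substituting it for $\mu_p$ in the mixture gives $P'$. $\square$

**4.4. Frequencies and the Order of the Draws.** The connection between ladders and double limits is familiar in model theory [6]. Here it permits the usual symmetrization argument, provided that the second sample is interleaved with the first (compare [13, §3]).

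**Lemma 4.5.** *If $\mathcal C$ has VC dimension at most $d\ge1$ and no infinite ladder, then $\int\|P_x-\mu\|_{\mathcal C}\,d\mu^n\le2c_0\sqrt{d/n}$ for all $\mu$.*

*Proof.* Suppose that $\lim_j\lim_i1_{C_j}(a_i)=0$ and $\lim_i\lim_j1_{C_j}(a_i)=1$. After finitely many terms are deleted, each $C_j$ omits all but finitely many $a_i$, and each $a_i$ lies in all but finitely many $C_j$. Choosing points and sets alternately gives an infinite ladder. Exchanging $0$ and $1$ gives a ladder of the other kind.

Hence (B) applies to $(z,\phi)\mapsto\phi(z)$ on $X\times\Phi$, where $\Phi=\{\pm1_C:C\in\mathcal C\}$. The sign is handled by passing to a subsequence on which it is constant.

Fix $\eta>0$. For each $x\in X^n$, choose $\phi_x\in\Phi$ with
$$\frac1n\sum_i\phi_x(x_i)-\int\phi_x\,d\mu\ \ge\ \|P_x-\mu\|_{\mathcal C}-\eta.$$
Label $2n$ successive draws $z_1^+,z_1^-,\dots,z_n^+,z_n^-$. For a fixed sign vector $\epsilon$, the subsample $x^\epsilon=(z_1^{\epsilon_1},\dots,z_n^{\epsilon_n})$ has law $\mu^n$. We claim that, for each $i$,
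$$\int\phi_{x^\epsilon}(z_i^{-\epsilon_i})\,d\mu^{2n}=\int\Big(\int\phi_x\,d\mu\Big)\mu^n(dx). \tag{7}$$
To see this, hold fixed the draws preceding $z=z_i^{-\epsilon_i}$. The draws following $z$ induce a finitely additive law for $\phi_{x^\epsilon}$ on $\Phi$, and this law does not depend on $z$. By (B), the integral over $z$ can be moved inside the integral with respect to this law. Integrating over the earlier draws gives (7).

It follows that
$$\begin{aligned}\int\|P_x-\mu\|_{\mathcal C}\,d\mu^n-\eta&\le\int\frac1n\sum_i\epsilon_i\big(\phi_{x^\epsilon}(z_i^+)-\phi_{x^\epsilon}(z_i^-)\big)\,d\mu^{2n}\\&\le\int\sup_{C\in\mathcal C}\Big|\frac1n\sum_i\epsilon_i\big(1_C(z_i^+)-1_C(z_i^-)\big)\Big|\,d\mu^{2n}.\end{aligned}$$
Average over the $2^n$ sign vectors, apply (A), and let $\eta\downarrow0$. $\square$

**Lemma 4.6.** *If $\mathcal C$ has an infinite ladder and $T$ is symmetric, then $\sup_\mu R_n(T,\mu)\ge\frac12$ for all $n$.*

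*Proof.* Let $r$ be this supremum and fix $\eta>0$. The points $a_i$ of the ladder are distinct. Take a point mass $\rho$ that is carried by them and vanishes on singletons. Since $\rho^n$ is $\{0,1\}$-valued, it gives probability one to
$$W=\{x:\|T_n(x)-\rho\|_{\mathcal C}<r+\eta\}.$$

Call a tuple $u$ of length $k\le n$ good if $\rho^{n-k}\{v:(u,v)\in W\}=1$. For $k=n$, this means $u\in W$. The empty tuple is good, and a good tuple of length less than $n$ stays good when $\rho$-almost any point is appended. So we can recursively choose distinct $b_1,b_2,\dots$ among the $a_i$ such that all subsequences of length at most $n$ are good. By symmetry, $W$ contains every $n$-tuple of distinct $b_i$.

Let $Q$ be uniform on $b_1,\dots,b_N$. A set far enough along the ladder shows that $\|Q-\rho\|_{\mathcal C}=1$. Thus $\|T_n-Q\|_{\mathcal C}\ge1-r-\eta$ on $W$, and $Q^n(W)\ge1-n^2/N$. Hence $r\ge1-r-\eta-n^2/N$. Let $N\to\infty$ and $\eta\downarrow0$. $\square$

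*Proof of Theorem 2.* If there is no infinite ladder, Lemma 4.5 gives the risk bound, and Theorem 1 then shows that $\mathcal F$ is thinly generated. So the three cases are exclusive and exhaustive. Case (III) follows from Theorem 1.

In case (II), apply Lemma 4.4 with $\mathcal D=\mathcal C$. Any type agrees, on finitely many given sets, with some $t(x)$. Therefore $\{[C]:C\in\mathcal C\}$ has VC dimension at most $d$ on $K$, and (A) gives $e_m\le2c_0\sqrt{d/m}$. Since $m\ge n/3$ for $n\ge2$, and the case $n=1$ is trivial, the upper bound follows. Lemma 4.6 gives the lower bound. $\square$

**4.5. The Deficiency.** The upper bound uses a construction of Kuratowski [15], which Ben-David et al. [5] introduced into learning theory as a compression scheme.

**Lemma 4.7.** *If $\#X\le\aleph_k$, there is a map $f$ from $X^{k+1}$ to the finite subsets of $X$ such that every non-empty finite $S\subset X$ is contained in $f(u)$ for some $u\in S^{k+1}$.*

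*Proof.* For countable $X$, enumerate $X$ and let $f(x)$ be the initial segment ending at $x$. For $X=\omega_k$ with $k\ge1$, each interval $[0,\alpha]$ has cardinality at most $\aleph_{k-1}$, so by induction it carries such a map $f_\alpha$ on $k$-tuples. Put $f(\alpha,u)=f_\alpha(u)$ where this is defined, and $f(\alpha,u)=\varnothing$ otherwise. Given $S$, take $\alpha=\max S$. Smaller sets $X$ are handled by ignoring extra coordinates. $\square$

*Proof of Theorem 3.* Suppose that $\#X\le\aleph_k$. Call a draw **new** if it lies in no $f(u)$ with $u$ a tuple of earlier draws. Let $\widehat\delta_n$ be the fraction of draws that are new.

The Yosida-Hewitt decomposition [20] gives $\mu=(1-\delta)Q+\delta\nu$, where $\delta=\delta(\mu)$, $Q$ is countably additive, and $\nu$ vanishes on finite sets. By Ulam's theorem [14, Ch. 10], a countably additive probability on all subsets of a set of cardinality at most $\aleph_k$ is discrete, so $Q$ is discrete.

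Expand $\mu^n$ according to the set $I$ of times at which the draw comes from $\nu$. Then $\#I$ is binomial, so
$$\mathbb E\,\big|\#I/n-\delta\big|\le\frac1{2\sqrt n}.$$
Given $I$, each draw in $I$ is new with probability one, since it need only avoid a finite set determined by earlier draws.

The remaining draws form an ordinary iid sample from $Q$. Among the first $j$ of them, Lemma 4.7 provides at most $k+1$ positions from which one can form a tuple $u$ with $f(u)$ containing all $j$ draws. So at most $k+1$ of these draws lie outside every $f(u)$ formed from the other $j-1$. By exchangeability, the $j$th is new with probability at most $(k+1)/j$. Summing over $j\le n$ gives (2).

Now suppose that $\#X\ge\beth_\omega$. Fix $\widehat\delta_n$ and $\eta>0$, and well-order $X$. Color each set $\{x_1<\dots<x_n\}$ by the list of integers
$$\big\lfloor\widehat\delta_n(x_{\sigma(1)},\dots,x_{\sigma(n)})/\eta\big\rfloor,$$
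where $\sigma$ ranges over the permutations of $\{1,\dots,n\}$. The Erdős-Rado theorem [14, Ch. 9] says that a countable coloring of the $n$-element subsets of a set of cardinality greater than $\beth_{n-1}$ has an uncountable homogeneous set.

In such a set, take countably infinite blocks $S_1<\dots<S_N$. Choose $b_i\in S_i$ and a point mass $\rho_i$ on $S_i$ that vanishes on singletons. Then $\mu=\frac1N\sum_i\rho_i$ has deficiency one, while the uniform distribution $Q$ on the $b_i$ has deficiency zero.

For distinct $i_1,\dots,i_n$, homogeneity shows that $\widehat\delta_n$ is within $\eta$ of $\widehat\delta_n(b_{i_1},\dots,b_{i_n})$ throughout $S_{i_1}\times\dots\times S_{i_n}$. Therefore
$$\Big|\int\widehat\delta_n\,d\mu^n-\int\widehat\delta_n\,dQ^n\Big|\le\eta+\frac{n^2}N.$$
The expected errors at $\mu$ and $Q$ thus sum to at least $1-\eta-n^2/N$. Let $N\to\infty$ and $\eta\downarrow0$. $\square$
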